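# A short proof of the central limit theorem for idealized adaptive multilevel splitting

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper gives a short proof of the central limit theorem of Cérou, Del Moral, Furon and Guyader for adaptive multilevel splitting. The setting is theirs: the score has a continuous distribution function, the success rate is fixed, and each step produces an exact i.i.d. sample from the required conditional law. The estimate is at most a given number exactly when one empirical quantile lies below the target level. After a change of scale, this quantile has the law of a sum of independent exponential variables, and one application of Lyapunov's theorem finishes the proof. Neither the random number of steps nor the last step needs an analysis of its own. The argument also covers the case, set aside in the original proof, where the probability to be estimated is a power of the success rate.

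**Keywords** Rare event · Multilevel splitting · Subset simulation · Order statistics · Central limit theorem

## 1 Introduction

To estimate a probability $p=\mathbb P(\Phi(X)\ge L)$ by plain Monte Carlo, one needs a sample size of order at least $1/p$, which is out of reach when the event is rare. *Multilevel splitting*, which goes back to Kahn and Harris (1951), approaches $L$ through intermediate levels, each of them easy to reach from the previous one. In the adaptive version (Au and Beck 2001; Cérou and Guyader 2007), each new level is placed so that a prescribed proportion $p_0$ of the $N$ current particles lies above it.

Cérou et al. (2012, Theorem 1) established the asymptotic normality of the resulting estimate when $\Phi(X)$ has a continuous distribution function and the conditional laws are sampled exactly. Cérou and Guyader (2007) had obtained a result of the same kind for one-dimensional processes. The 2012 proof has four parts:

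1. almost sure convergence and a central limit theorem for the quantile at each step;
2. an induction on the steps through characteristic functions;
3. a separate study of the last step;
4. an exponential bound showing that the number of steps is essentially deterministic.

It supposes that $p_0N$ is an integer and that $\log p/\log p_0$ is not.

Later proofs use heavier tools. Cérou and Guyader (2016) treat particles moved by Markov kernels, under additional regularity assumptions. Cérou et al. (2019) treat synchronized Fleming-Viot systems by martingale calculus. Both papers go well beyond the idealized setting, and both leave out integer values of $\log p/\log p_0$. When the number of particles discarded per step is fixed, rather than their proportion, Bréhier et al. (2016) obtain a central limit theorem from a functional equation and an associated differential equation.

The work closest to ours is that of Guyader et al. (2011), where one particle is discarded per step. They map the scores to exponential variables and find that the number of steps has a Poisson law; see also Walter (2015). The same change of scale is used by Bréhier et al. (2015), and the independence of the successive increments is also the basis of nested sampling (Skilling 2006).

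We borrow this change of scale, together with the representation of exponential order statistics due to Rényi (1953). We also borrow the inversion by which renewal theory derives the normal limit of a counting process from that of partial sums (Feller 1971, Sect. XI.5). Our contribution is to apply the inversion to the whole estimate, including the factor that comes from the last step. This gives its exact distribution function, and the four parts listed above are replaced by the computation of one mean and one variance. The two arithmetic restrictions disappear as well. We make no claim about non-idealized algorithms.

Section 2 recalls the algorithm and states the exact law and the central limit theorem. Both are proved in the Appendix.

## 2 The adaptive method

### 2.1 Assumptions and ingredients

Let $X$ be a random vector in $\mathbb R^d$, let $\Phi:\mathbb R^d\to\mathbb R$ be measurable, and call $\Phi(x)$ the score of $x$. Throughout, the distribution function $F$ of $\Phi(X)$ is continuous, the success rate $p_0\in(0,1)$ is fixed, and
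$$p=\mathbb P(\Phi(X)\ge L)\in(0,1).$$
(If $p=1$, the estimate equals $1$ almost surely and there is nothing to prove.)

For $r\in(0,1)$, the *$(1-r)$ quantile* of $N$ numbers is, as usual, the $\lceil(1-r)N\rceil$-th smallest of them.

The only limit theorem we use is Lyapunov's (Billingsley 1995, Theorem 27.3). For each $N$, let $S_N=\sum_i Y_{N,i}$ be a finite sum of independent variables, with variance $s_N^2\in(0,\infty)$. If
$$s_N^{-3}\sum_i\mathbb E\,|Y_{N,i}-\mathbb E Y_{N,i}|^3\longrightarrow0,$$
then $(S_N-\mathbb ES_N)/s_N$ converges in distribution to $\mathcal N(0,1)$.

### 2.2 The algorithm

The following is the idealized Algorithm 2 of Cérou et al. (2012).

**Algorithm 1**

*Parameters.* The number $N$ of particles and the success rate $p_0$.

*Initialization.* Set $\hat L_0=-\infty$.

*Iterations.* For $k=0,1,2,\dots$:

- Draw generation $k$, a sample $(\xi_k^j)_{1\le j\le N}$ which, given $\hat L_k$, is i.i.d. with law $\mathcal L(X\mid\Phi(X)>\hat L_k)$.
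- Let $\hat L_{k+1}$ be the $(1-p_0)$ quantile of its scores.

*Output.* Let $\hat n_0$ be the first $k$ such that $\hat L_{k+1}\ge L$. Let $\hat r_0$ be the proportion of generation $\hat n_0$ whose score is at least $L$. Return
$$\hat p=\hat r_0\,p_0^{\hat n_0}.$$

**Remarks**

1. In practice one stops at generation $\hat n_0$. For the analysis we let the loop continue, which does not change the output. We set $\hat p=0$ if $\hat n_0=\infty$, an event that turns out to have probability zero.
2. Only the law of generation $k$ given $\hat L_k$ is specified, and nothing else is used. It therefore makes no difference whether the surviving particles are kept or the whole sample is redrawn.

### 2.3 Fluctuations analysis

Let $(E_{\ell,m})_{\ell\ge0,\,m\ge1}$ be independent exponential variables with mean $1$. Every $y\in(0,1)$ can be written in exactly one way as $y=r\,p_0^k$, with $k\ge0$ an integer and $r\in[p_0,1)$. Define
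$$T_y=\sum_{\ell=1}^{k}\ \sum_{p_0N<m\le N}\frac{E_{\ell,m}}{m}\;+\sum_{rN<m\le N}\frac{E_{0,m}}{m}.$$
These sums describe the law of the estimate completely.

**Proposition 1** *If $F$ is continuous and $0<p<1$, then for all $N\ge1$ and $y\in(0,1)$ the output of Algorithm 1 satisfies*
$$\mathbb P(\hat p\le y)=\mathbb P(T_y\le-\log p).$$

Now put $n_0=\lfloor\log p/\log p_0\rfloor$ and $r_0=p\,p_0^{-n_0}\in(p_0,1]$.

**Theorem 1** (Cérou et al. 2012) *If $F$ is continuous, $0<p<1$ and $p_0\in(0,1)$ is fixed, then the output of Algorithm 1 satisfies*
$$\sqrt N\,(\hat p-p)\xrightarrow[N\to\infty]{\mathcal D}\mathcal N(0,\sigma^2),\qquad \sigma^2=p^2\left(n_0\,\frac{1-p_0}{p_0}+\frac{1-r_0}{r_0}\right).$$

**Remarks**

1. The algorithm stops almost surely. Indeed, taking $y=p_0^{k+1}$ in Proposition 1 and keeping only the terms with $m=N$ gives
$$\mathbb P(\hat n_0=\infty)\le\mathbb P(E_{0,N}+\dots+E_{k,N}\le-N\log p),$$
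which tends to $0$ as $k\to\infty$.
2. When $p_0=1-1/N$, each inner sum in $T_y$ has a single term. Proposition 1 then says that $\hat n_0$ is Poisson with mean $-N\log p$, which is the result of Guyader et al. (2011).
3. Theorem 1 includes the case $r_0=1$, where the number of steps does not concentrate. In that case $\{\hat n_0\ge n_0\}=\{\hat p\le p\}$, and the probability of this event tends to $1/2$. So this case is beyond any argument that replaces $\hat n_0$ by a constant.
4. Proposition 4 of Cérou et al. (2012), which states a bias of order $1/N$, is a separate result and is not used here. For integer $p_0N$ and the present quantile convention, Bréhier et al. (2015) proved that $\hat p$ is in fact unbiased. The discrepancy comes from equation (10) of the 2012 paper, where the mean of the $j$-th uniform order statistic is taken to be $j/N$ instead of $j/(N+1)$. It has no effect on Theorem 1.

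## Appendix: Proofs

*Proof of Proposition 1* Write $y=r\,p_0^k$ with $r\in[p_0,1)$, and let $Q$ be the $(1-r)$ quantile of the scores of generation $k$. (This is essentially the quantile estimate suggested in Sect. 3.1 of Cérou et al. 2012.) We first show that
$$\{\hat p\le y\}=\{Q<L\}.\tag{1}$$

By definition, the $(1-r)$ quantile of a sample is below $L$ if and only if the proportion of its values in $[L,\infty)$ is at most $r$. With $p_0$ in place of $r$, this shows that $\hat r_0>p_0$. Moreover, the levels increase and $\hat L_k\le Q\le\hat L_{k+1}$. There are three cases.

- If $\hat n_0>k$, both events in (1) occur, since $\hat p\le p_0^{k+1}\le y$ and $Q\le\hat L_{k+1}<L$.
- If $\hat n_0<k$, neither occurs, since $\hat p>p_0^{\hat n_0+1}\ge p_0^k>y$ and $Q\ge\hat L_k\ge L$.
- If $\hat n_0=k$, each of them is equivalent to $\hat r_0\le r$.

This proves (1).

It remains to find the law of $Q$. The function $\Lambda=-\log(1-F)$ is nondecreasing, with $\Lambda(-\infty)=0$ and $\Lambda(L)=-\log p$. Suppose that $F(a)<1$, and let $Y$ have the law of $\Phi(X)$ given $\Phi(X)>a$. Its distribution function $F_a$ is continuous, so $F_a(Y)$ is uniform, and
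$$\Lambda(Y)-\Lambda(a)=-\log\bigl(1-F_a(Y)\bigr)$$
is exponential with mean $1$. In particular, by induction, every $\Lambda(\hat L_k)$ is almost surely finite, so the conditional laws in Algorithm 1 are well defined.

It follows that, given $\hat L_k$, the increment $\Lambda(Q)-\Lambda(\hat L_k)$ is the $\lceil(1-r)N\rceil$-th smallest of $N$ independent exponential variables with mean $1$. The minimum of $m$ such variables is exponential with rate $m$. By lack of memory, the other $m-1$ exceed it by independent exponential amounts with mean $1$, independent of the minimum. The successive gaps in the ordered sample, starting from $0$, are therefore independent and exponential with rates $N,N-1,\dots,1$ (Rényi 1953). Since $\lceil(1-r)N\rceil=N-\lfloor rN\rfloor$, we conclude that
$$\Lambda(Q)-\Lambda(\hat L_k)\ \text{ is independent of }\hat L_k\text{ and has the law of }\sum_{rN<m\le N}\frac{E_{0,m}}{m}.$$

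With $r=p_0$, the same statement applies to each increment $\Lambda(\hat L_{\ell+1})-\Lambda(\hat L_\ell)$. Adding the increments one at a time shows that $\Lambda(Q)$ has the law of $T_y$. Finally,
$$\{\Lambda(Q)<-\log p\}\subset\{Q<L\}\subset\{\Lambda(Q)\le-\log p\}.$$
The two outer events have the same probability because $T_y$ has a density. Together with (1), this gives the result. □

*Proof of Theorem 1* For integers $k\ge0$ and $r\in[p_0,1]$, set
$$v(r\,p_0^k)=k\,\frac{1-p_0}{p_0}+\frac{1-r}{r}.$$
The pairs $(k,p_0)$ and $(k+1,1)$ give the same value, so $v$ is well defined and continuous on $(0,1]$. Also $v(p)>0$ and $\sigma^2=p^2v(p)$.

Fix $x\in\mathbb R$ and take $y=p+x/\sqrt N$, which lies in $(0,1)$ for large $N$. Write $y=r\,p_0^k$ with $r\in[p_0,1)$. Both $k$ and $r$ depend on $N$, but $k$ stays bounded because $y\to p>0$.

For a positive decreasing function $f$, comparison of the sum with the integral gives
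$$\Bigl|\frac1N\sum_{rN<m\le N}f(m/N)-\int_r^1f(u)\,du\Bigr|\le\frac{f(p_0)}N .$$
Apply this with $f(u)=1/u$ and $f(u)=1/u^2$ to each of the $k+1$ sums over $m$ in $T_y$, with $p_0$ in place of $r$ for the first $k$ of them. We obtain
$$\mathbb E\,T_y=-\log y+O(1/N),\qquad N\operatorname{Var}T_y=v(y)+O(1/N)\longrightarrow v(p).\tag{2}$$

The variable $T_y$ is a sum of at most $(k+1)N$ independent terms. Each has a centered third absolute moment of at most $\mathbb E|E_{0,1}-1|^3/(p_0N)^3$. These moments add up to $O(N^{-2})$, while $(\operatorname{Var}T_y)^{3/2}$ is of exact order $N^{-3/2}$. Hence Lyapunov's theorem applies, and
$$\sqrt N\,(T_y-\mathbb E\,T_y)\xrightarrow[N\to\infty]{\mathcal D}\mathcal N(0,v(p)).$$

By (2) again,
$$\sqrt N\,(-\log p-\mathbb E\,T_y)=\sqrt N\log(y/p)+O(N^{-1/2})\longrightarrow x/p.$$
With $Z$ a standard Gaussian variable, Proposition 1 now yields
$$\mathbb P\bigl(\sqrt N(\hat p-p)\le x\bigr)=\mathbb P(T_y\le-\log p)\longrightarrow\mathbb P\bigl(\sqrt{v(p)}\,Z\le x/p\bigr)=\mathbb P(\sigma Z\le x).$$
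Since $x$ is arbitrary, the theorem is proved. □
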